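# ACCELERATED SAMPLING IN THE NON-CONVEX SETTING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider sampling from a density proportional to $e^{-U}$ on $\mathbb R^d$, where $\nabla U$ is $M$-Lipschitz and $U$ is $m$-strongly convex only between points at distance greater than $R$. Let $\kappa=M/m$. From a warm start, we reach total variation error $\varepsilon$ with an expected number $\tilde O\big((\sqrt\kappa+e^{MR^2/16})\,d^{1/4}\big)$ of evaluations of $U$ and $\nabla U$. If only a stationary point is known, the bound holds with $d^{3/4}$ in place of $d^{1/4}$, also in 2-Wasserstein distance. Here $\tilde O$ hides logarithms and a polynomial in $1+MR^2$. Thus square-root acceleration does not require convexity, and the costs of ill-conditioning and of non-convexity add, up to these factors.

**Keywords:** Langevin dynamics; non-convex sampling; acceleration; Wasserstein distance

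**2010 MR Subject Classification:** 65C05; 60J22; 60H10

## 1 Introduction

Let $p^*$ be the probability measure on $\mathbb R^d$ with density proportional to $e^{-U}$. A *query* returns $U(x)$ and $\nabla U(x)$ at a chosen point $x$. The goal is to produce, with few queries, a random point whose law is close to $p^*$. The classical method discretizes the Langevin diffusion
$$dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dB_t. \tag{1.1}$$
When $U$ is $m$-strongly convex and $M$-smooth, its cost is at least linear in $\kappa=M/m$.

For convex $U$, momentum improves this dependence. The underdamped Langevin diffusion converges at rate $\sqrt m$, as shown in $L^2$ by Cao, Lu and Wang [1] and in entropy by Lu [2]. Chen, Chewi, Rakhlin and Zhang [3] obtained a sampler with $\tilde O(\kappa^{2/3}d^{1/3})$ queries. The proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang [4] needs $\tilde O(\sqrt\kappa\,d^{1/4})$ queries from a warm start. Convexity is essential to these analyses. If one only knows $\nabla^2U\succeq-MI$, the rate in [1] drops to order $m/\sqrt M$.

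The standard non-convex setting assumes strong convexity only at distances greater than $R$. In this setting Eberle [5] proved exponential contraction of (1.1) in 1-Wasserstein distance, and Cheng et al. [6] derived bounds of order $e^{cMR^2}d/\varepsilon^2$ and $e^{cMR^2}\sqrt d/\varepsilon$ for the overdamped and underdamped algorithms. Huang [7] asked whether the number of steps can be reduced in 2-Wasserstein distance, and stated a bound of the first form with a smaller $c$.

Such a potential is a bounded perturbation of a strongly convex one, so $p^*$ satisfies a log-Sobolev inequality with constant $e^{O(MR^2)}/m$. The samplers in [8, 9, 10] therefore apply. For example, [9] gives $\tilde O(e^{O(MR^2)}\kappa\,d^{1/5})$ queries. To our knowledge, all earlier bounds for this class with sublinear dependence on $d$ are at least linear in $\kappa$. Moreover, Zhou and Suzuki [11] proved that $\Omega(\kappa)$ queries are necessary under a log-Sobolev inequality alone, even from a warm start.

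We pursue the question of [7] in two forms. First, is acceleration possible under the assumptions of [6, 7]? Second, must the exponential cost of non-convexity multiply the cost of ill-conditioning? Theorem 3.3 answers both. Up to logarithms and a polynomial in $1+MR^2$, the expected number of queries is at most
$$\big(\sqrt\kappa+e^{MR^2/16}\big)\,d^{1/4}\ \text{ from a warm start},\qquad \big(\sqrt\kappa+e^{MR^2/16}\big)\,d^{3/4}\ \text{ from a stationary point}.$$
In particular, when $MR^2\le8\log\kappa$, the warm-start bound equals the convex bound of [4] up to logarithms.

Order $\min(\sqrt\kappa,d)$ queries are needed already for Gaussian targets [12], and Proposition 3.4 shows that an exponential term is needed in high dimension. We do not claim that the powers of $d$ or the constant $1/16$ are optimal. When $\kappa$ and $MR^2$ are fixed and $d$ is large, the bounds of [9, 10] are better.

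The main new estimate is Lemma 2.3 (S3). Add Gaussian noise of variance of order $R^2+1/M$ to a sample from $p^*$. Given the noisy point, the covariance of the force $\nabla U$ is bounded, direction by direction, by the Hessian of the smoothed potential. Hence the non-convex features of $U$ cannot scatter momentum in the directions where $p^*$ is wide. Creation of log-concavity by Gaussian noise was proved for log-Lipschitz perturbations of strongly log-concave measures by Brigati and Pedrotti [13].

The other ingredients have known origins. Our basic step is an over-relaxation [14] of the proximal sampler [15], made exact by the boomerang process [16]. The idea of accelerating the proximal sampler with a bouncy process is due to [4]. The analysis uses hypocoercive test functions as in [1, 17], a product of two reflections as in [18], and time averages as in [19]. Randomly switched frictions appear in [20].

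## 2 Notations, Definitions and Assumptions

We use the assumptions of [6, 7]. The constants $M\ge m>0$ and $R\ge0$ are known to the algorithm.

**(A1)** $U\in C^1(\mathbb R^d)$ and $|\nabla U(x)-\nabla U(y)|\le M|x-y|$ for all $x,y$.

**(A2)** $\nabla U(0)=0$.

**(A3)** $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2$ whenever $|x-y|>R$.

Assumptions (A1) and (A3) are in force throughout. Put
$$\kappa=\frac Mm,\qquad A=1+MR^2,\qquad \beta=\frac{(M-m)^2R^2}{16M}\le\frac{MR^2}{16}.$$
These numbers are invariant under rescaling of $x$. Except in the statement of Theorem 3.3, we therefore take $M=1$.

The letters $C,c$ denote positive absolute constants that may change from line to line. Set $r=\sqrt A\ge\max(R,1)$ and $\tau=C_0A$, where the absolute constant $C_0\ge1$ is fixed in Lemma 2.2. We write $\|\cdot\|$ for $L^2$ norms, with the Hilbert–Schmidt norm on matrices.

Let $X\sim p^*$ and let $\xi$ be an independent standard Gaussian vector. The density of $X+\sqrt s\,\xi$ is denoted by $e^{-U_s}$. The law of $X$ given $X+\sqrt s\,\xi=y$ is
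$$\nu_y^s(dx)\propto\exp\Big(-U(x)-\frac{|x-y|^2}{2s}\Big)dx.$$
Differentiation under the integral gives
$$\nabla U_s(y)=\mathbb E_{\nu_y^s}\nabla U,\qquad \nabla^2U_s(y)=\frac1s\Big(I-\frac1s\operatorname{Cov}_{\nu_y^s}(x)\Big). \tag{2.1}$$

Let $\nu\propto e^{-G}$ with $\nabla G$ Lipschitz, and let $L_G=\Delta-\langle\nabla G,\nabla\rangle$. We use three standard facts [21, 22]. The space $C_c^\infty$ is a core for $L_G$. If $\nabla^2G\succeq aI$ with $a>0$, then $\nu$ satisfies the Poincaré inequality with constant $1/a$. For smooth $u$ with bounded derivatives, Bochner's identity holds:
$$\int(L_Gu)^2d\nu=\int\big(|\nabla^2u|^2+\langle\nabla^2G\,\nabla u,\nabla u\rangle\big)d\nu. \tag{2.2}$$
We write $L=L_U$.

The first lemma extends the co-coercivity of convex gradients to large distances.

**Lemma 2.1** If $|x-y|\ge40r$, then
$$|\nabla U(x)-\nabla U(y)|^2\le44^2\,\langle\nabla U(x)-\nabla U(y),x-y\rangle.$$

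**Proof of Lemma 2.1** Write $y=x+qe$ with $|e|=1$ and $q\ge40r$. Put $x_t=x+te$, $P(t)=\nabla U(x_t)$ and $\psi(t)=\langle P(t),e\rangle$. The inner product in the statement is $\Gamma=q(\psi(q)-\psi(0))\in(0,q^2]$. Let $I=[r,q-r]$ and $J=I\cup\{0,q\}$. By (A3), $\psi(0)\le\psi\le\psi(q)$ on $J$.

Take $a\in J$ and $b\in I$ with $|a-b|\ge q/5$. Then $a'=(3a+b)/4\in I$. For $|w|\le q/10$, the vector $k=x_b+w-x_a$ has length at least $4r$, so (A3) gives
$$U(x_b+w)-U(x_{a'}+w/4)=\int_{1/4}^1\langle\nabla U(x_a+sk),k\rangle\,ds\ge\tfrac34\langle P(a),k\rangle.$$
Expand the left side using (A1), and note that $\int_{a'}^b(\psi(t)-\psi(a))\,dt\le\Gamma$. With $z=P(b)-\frac14P(a')-\frac34P(a)$, we obtain
$$\langle z,w\rangle+|w|^2+\Gamma\ge0.$$
Choosing $w$ opposite to $z$ with length $\sqrt\Gamma/10$ yields $|z|\le11\sqrt\Gamma$. If $D$ is the diameter of $P(J)$, it follows that
$$|P(b)-P(a)|\le11\sqrt\Gamma+D/4.$$
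The length of $I$ exceeds $4q/5$. Hence, for any two points of $J$, some $b\in I$ is at distance at least $q/5$ from both. Thus $D\le22\sqrt\Gamma+D/2$. ∎

Next we study one-dimensional measures. Fix a line $x_t=x_0+te$ with $|e|=1$, and define $P$ and $\psi$ as above. A *needle* is a probability measure on this line with density proportional to $e^{-G(t)}$, where
$$G(t)=U(x_t)+\frac{t^2}{2\tau}+w(t),\qquad w\in C^1(\mathbb R)\text{ convex}.$$
Its *deficit* is $\delta=1-\operatorname{Var}(t)/\tau$.

**Lemma 2.2** If $C_0$ is large enough, every needle has the following properties. Here $\phi\in C^1(\mathbb R)$, and $C_1\ge1$ is an absolute constant.

**(N1)** $\operatorname{Var}\phi\le C\tau e^\beta\,\mathbb E(\phi')^2$.

**(N2)** $\delta\ge m/5$ and $\mathbb E|P-\mathbb EP|^2\le\tau\delta$.

**(N3)** If $|\phi'|\le1+\omega$ with $\omega:\mathbb R\to[0,1]$ continuous, then $\operatorname{Var}\phi\le\tau(1+C_1\mathbb E\omega)$.

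**Proof of Lemma 2.2** In this proof $C$ does not depend on $C_0$. Translate $t$ so that $0$ is a global minimizer of $G$, and put $\bar t=\mathbb Et$. By (A3),
$$G'(s)-G'(t)\ge(s-t)/\tau\qquad\text{if }s-t\ge r. \tag{2.3}$$
In particular, $sG'(s)\ge s^2/\tau$ for $|s|\ge r$. So $|t|$ is stochastically dominated by $r+\sqrt\tau\,|N(0,1)|$, which gives $|\bar t|\le C\sqrt\tau$ and $\mathbb E(t-\bar t)^4\le C\tau^2$.

Let $b$ be the supremum of $G(t)-G(s)$ over all $s$ and all $t$ between $0$ and $s$. For such $s$ and $t$, integrating $G'$ outside $[-r,r]$ gives
$$G(s)-G(t)\ge-b-1+\frac{s^2-t^2}{2\tau}. \tag{2.4}$$

*Proof of (N1).* We first show that $b\le\beta$. For $0\le u\le R$, (A1) and (A3) give
$$\psi(a+u)\ge\psi(a+R)-(R-u)\ge\psi(a)-(1-m)R+u.$$
Hence, for every $u\ge0$,
$$\psi(a)-\psi(a+u)\le\chi(u):=\big(\min\{u,(1-m)R-u\}\big)_+.$$
Let $0<t<s$; the other side is symmetric. Since $G(0)\le G(s)$, the difference $G(t)-G(s)$ is at most the height of $G(t)$ above the chord over $[0,s]$. The convex terms of $G$ only lower this height. Therefore
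$$G(t)-G(s)\le\frac{t(s-t)}s\int_0^1\big[\psi(t-ut)-\psi(t+u(s-t))\big]du\le\frac14\int_0^\infty\chi=\beta.$$
By (2.4),
$$\sup_{a>0}\int_a^\infty e^{-G}\int_0^ae^{G}\le C\tau e^\beta,$$
and likewise on the negative half-line. Muckenhoupt's criterion [21, Section 4.5] bounds $\mathbb E(\phi-\phi(0))^2$ by four times the larger supremum times $\mathbb E(\phi')^2$. This proves (N1).

For (N2) and (N3) we distinguish two cases.

*Case 1: $\mathbb E|t-\bar t|<400r$.* By Hölder's inequality,
$$\operatorname{Var}(t)\le(400r)^{2/3}(C\tau^2)^{1/3}\le\tau/4$$
if $C_0$ is large. Thus $\delta\ge3/4$. Since $P$ is 1-Lipschitz and the function $\phi$ in (N3) is 2-Lipschitz, both properties follow.

*Case 2: $\mathbb E|t-\bar t|\ge400r$.* Put
$$\Lambda=\mathbb E\big[|t-\bar t|\,|\psi(t)-\psi(\bar t)|\big],\qquad o=\max_{|t-\bar t|\le80r}|\psi(t)-\psi(\bar t)|.$$
By (A3), $|\psi-\psi(\bar t)|\ge o$ on one of the half-lines $\pm(t-\bar t)\ge81r$. Since $\mathbb E(t-\bar t)_\pm\ge200r$, we get $\Lambda\ge119\,ro$.

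The product $(t-\bar t)(\psi(t)-\psi(\bar t))$ is nonnegative for $|t-\bar t|\ge r$ and is at least $-ro$ elsewhere. Also $\operatorname{Cov}(t,G')=1$ and $\operatorname{Cov}(t,w')\ge0$. Hence
$$\delta\ge\operatorname{Cov}(t,\psi)\ge\Lambda-2ro\ge\Lambda/2.$$
By (A3), $\Lambda\ge m(\operatorname{Var}(t)-r^2)\ge m\tau(1-\delta)/2$. So $\delta\ge m\tau/(4+m\tau)\ge m/5$.

If $|t-\bar t|\ge40r$, Lemma 2.1 gives $|P(t)-P(\bar t)|^2\le C|t-\bar t|\,|\psi(t)-\psi(\bar t)|$. Otherwise we apply it to the pairs $(t,\bar t+80r)$ and $(\bar t,\bar t+80r)$, and get $|P(t)-P(\bar t)|^2\le Cro$. Consequently
$$\mathbb E|P-P(\bar t)|^2\le C\Lambda\le C\delta\le\tau\delta$$
for large $C_0$. This proves (N2).

We claim that $b\le1$ in this case. Suppose that $G(t)-G(s)>1$ with $0<t<s$. Since $G$ increases on $[r,\infty)$, we may take $s\le r$. As $G(t)-G(0)>1$ too, $G'$ takes a value above $1/r$ and a value below $-1/r$ on $[0,r]$. By (2.3), $G'\ge1/r$ on $[2r,\infty)$ and $G'\le-1/r$ on $(-\infty,-r]$. Then $\mathbb E|t|\le3r$, a contradiction. The negative side is symmetric.

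Now (2.4) shows that the Stein kernel
$$k(t)=\int_t^\infty(s-\bar t)e^{G(t)-G(s)}ds=\int_{-\infty}^t(\bar t-s)e^{G(t)-G(s)}ds$$
is at most $C\tau$. Here we use the first formula for $t\ge0$ and the second for $t\le0$. Let $\Omega'=\omega$. The increments of $\phi$ are dominated by those of $t+\Omega$, and $\operatorname{Var}\Omega\le\operatorname{Cov}(t,\Omega)=\mathbb E[k\omega]$. Thus
$$\operatorname{Var}\phi\le\operatorname{Var}(t)+3\,\mathbb E[k\omega]\le\tau(1+C_1\mathbb E\omega).\qquad∎$$

**Lemma 2.3** For every $z\in\mathbb R^d$ the following hold.

**(S1)** $\nu_z^\tau$ satisfies the Poincaré inequality with constant $C\tau e^\beta$.

**(S2)** $\nabla^2U_\tau(z)\succeq\dfrac m{5\tau}I$.

**(S3)** $\operatorname{Cov}_{\nu_z^\tau}(\nabla U)\preceq C\tau^4\,\nabla^2U_\tau(z)$.

**Proof of Lemma 2.3** We use the localization lemma [23] in the following form. If $g_1,g_2$ are continuous on a closed ball, with $\int g_1>0$ and $\int g_2=0$, then the same two relations hold for some log-concave probability measure on a segment, possibly a point.

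It has this consequence. Let $\phi$ and $\zeta\ge0$ be continuous with polynomial growth. If $\operatorname{Var}\phi\le\mathbb E\zeta$ on every needle, then the same holds for $\nu=\nu_z^\tau$. Indeed, if the inequality fails for $\nu$, it fails for the restriction of $\nu$ to a large ball. Let $\bar\phi$ be the mean of $\phi$ there. Apply localization to $(\phi-\bar\phi)^2-\zeta$ and $\phi-\bar\phi$, both multiplied by the density of $\nu$. The resulting segment is not a point, because $\zeta\ge0$. Approximating the convex potential of its log-concave weight by Moreau envelopes gives a needle on which the inequality fails.

Thus (N1) implies (S1). Applied to linear functions, (N2) gives $\operatorname{Cov}_\nu(x)\preceq\tau(1-m/5)I$. By (2.1), this is (S2).

For (S3), fix a unit vector $e$ and write $x=x'+te$ with $x'\perp e$. Put
$$\delta=1-\operatorname{Var}_\nu(t)/\tau=\tau\langle\nabla^2U_\tau(z)e,e\rangle.$$
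Given $x'$, the law of $t$ is a needle. Denote its mean by $\bar t(x')$ and its deficit by $\delta(x')$. With $v=\operatorname{Var}_\nu(\bar t)$, we have
$$\mathbb E_\nu\delta(x')=\delta+v/\tau.$$
Since $\nabla\bar t=-\operatorname{Cov}(t,\nabla_{x'}U\mid x')$, property (N2) gives $|\nabla\bar t(x')|^2\le\tau^2\delta(x')$.

Let $\alpha=1/(C_1\tau^2)$ and $\phi(x)=t+\alpha\bar t(x')$. The gradients of the two summands are orthogonal, so
$$|\nabla\phi|\le1+\alpha^2\tau^2\delta(x')\le2.$$
Property (N3) now applies to $\phi$ on needles of every direction. By localization,
$$\tau(1-\delta)+2\alpha v\le\operatorname{Var}_\nu\phi\le\tau\big(1+\alpha(\delta+v/\tau)\big).$$
Hence $v/\tau\le2\delta/\alpha\le C\tau^2\delta$.

Finally, $\mathbb E[\partial_eU\mid x']=(\langle z,e\rangle-\bar t(x'))/\tau$. Using (N2) again,
$$\operatorname{Var}_\nu(\partial_eU)\le\tau\,\mathbb E_\nu\delta(x')+v/\tau^2\le C\tau^3\delta.\qquad∎$$

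We now define the algorithm. Fix $\eta\in(0,1/2]$, and let $\mu$ be the law of $(X,Y)$ with $Y=X+\sqrt\eta\,\xi$. Write $\nu_y=\nu_y^\eta$. By (A1), this measure is strongly log-concave, with Poincaré constant at most $2\eta$.

A **half-turn** keeps $y$ fixed and moves $x$ as follows. Draw independently $\tilde x\sim\nu_y$ and $v\sim N(0,\eta I)$. Put
$$x^c=y-\eta\nabla U(\tilde x),\qquad D(x)=\nabla U(x)-\nabla U(\tilde x).$$
Follow $\dot x=v$, $\dot v=x^c-x$ for time $\pi$. During this motion, reflect $v$ in the hyperplane $D(x)^\perp$ at rate $\langle D(x),v\rangle_+$.

Given $\tilde x$, this is the boomerang process [16] with reference measure $N(x^c,\eta I)$ and potential $U-\langle\nabla U(\tilde x),\cdot\rangle$. It preserves $\nu_y\otimes N(0,\eta I)$. It does not explode, because $|x-x^c|^2+|v|^2$ is conserved.

A **step** with parameter $\theta\in(0,1)$ consists of two moves.

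1. With probability $1-\theta$, replace $y$ by $2x-y$. Otherwise draw $y\sim N(x,\eta I)$.
2. With probability $1-\theta$, make a half-turn. Otherwise draw $x\sim\nu_y$.

Both moves preserve $\mu$. A step imitates the underdamped Langevin diffusion over a time of order $\sqrt\eta$, with friction of order $\theta/\sqrt\eta$. We use a small and a large friction:
$$\theta_0=\sqrt{m\eta},\quad N_0=\lceil C_2\tau^4/\theta_0\rceil,\qquad \theta_1=\sqrt\eta,\quad N_1=\lceil C_2\tau^5e^\beta/\theta_1\rceil,$$
where $C_2\ge1$ is an absolute constant. A **round** chooses $i\in\{0,1\}$ uniformly, chooses $k\in\{0,\dots,N_i-1\}$ uniformly, and makes $k$ steps with parameter $\theta_i$.

Let $\mathsf F$ and $\mathsf H$ be the Markov operators on $L^2(\mu)$ of the flip $y\mapsto2x-y$ and of the half-turn. The next lemma says that a half-turn nearly reverses a linear function whenever the force varies little in its direction.

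**Lemma 2.4** Let $e\in\mathbb R^d$ and $\phi(x)=\langle e,x\rangle$. For every $y$,
$$\operatorname{Var}_{\nu_y}(\mathsf H\phi+\phi)\le48\,\eta^2\operatorname{Var}_{\nu_y}\langle e,\nabla U\rangle.$$

**Proof of Lemma 2.4** The quantity $\langle e,\,v_t\sin t-(x_t-x^c)\cos t\rangle$ is constant between reflections. Put $n_t=D(x_t)/|D(x_t)|$, with $n_t=0$ if $D(x_t)=0$. Dynkin's formula gives
$$(\mathsf H\phi+\phi)(x_0)=2\,\mathbb E\langle e,x^c\rangle-2\int_0^\pi\sin t\;\mathbb E\big[\langle n_t,v_t\rangle_+^2\,\langle e,D(x_t)\rangle\,\big|\,x_0\big]dt.$$
The first term does not depend on $x_0$. If $x_0\sim\nu_y$, then $x_t,\tilde x,v_t$ are independent, with laws $\nu_y,\nu_y,N(0,\eta I)$. So the expression in square brackets has second moment $3\eta^2\operatorname{Var}_{\nu_y}\langle e,\nabla U\rangle$. The inequalities of Jensen and Minkowski finish the proof. ∎

## 3 Main Result

We first bound the convergence rate of the exact chain. The bound does not involve the dimension.

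**Proposition 3.1** Let $K$ be the action of one round on densities with respect to $\mu$. If $C_2$ is large enough, then for every $\eta\in(0,1/2]$ and every $f\in L^2(\mu)$ with mean zero,
$$\|Kf\|\le(1-c\tau^{-4})\|f\|.$$

**Proof of Proposition 3.1** Assume $\|f\|=1$. Let $\Pi_x$ and $\Pi_y$ be the conditional expectations given $X$ and given $Y$. Then
$$\mathsf F\Pi_x=\Pi_x\mathsf F=\Pi_x,\qquad \mathsf H\Pi_y=\Pi_y\mathsf H=\Pi_y.$$
Put $\mathsf F_\theta=(1-\theta)\mathsf F+\theta\Pi_x$ and $\mathsf H_\theta=(1-\theta)\mathsf H+\theta\Pi_y$. We have $K=(K_0+K_1)/2$, where
$$K_i=\frac1{N_i}\sum_{k<N_i}(\mathsf H_{\theta_i}^*\mathsf F_{\theta_i}^*)^k.$$
Set $\rho_i=\Pi_xK_if$ and $n_i=2/\sqrt{N_i\theta_i}$. In Steps 1 and 2 we omit the index $i$.

*Step 1: a balance identity.* Let $g_0=K_if$, $g_1=\mathsf F_\theta^*g_0$ and $g_2=\mathsf H_\theta^*g_1$. By telescoping, $\|g_0-g_2\|\le2/N\le\theta n$. Also
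$$\theta\|(I-\Pi_x)g_0\|^2+\theta\|(I-\Pi_y)g_1\|^2\le\|g_0\|^2-\|g_2\|^2\le4/N.$$
Since $\|g_1-\rho\|\le\|g_0-\rho\|$, we get
$$\|(I-\Pi_x)g_0\|\le n,\qquad\|(I-\Pi_y)g_1\|\le n,\qquad\|(I-\Pi_y)\rho\|\le2n. \tag{3.1}$$

Let $u=u(x)$ be smooth and bounded, with bounded derivatives. Define
$$j=(I-\Pi_y)u,\qquad j'=(I-\Pi_x)j,\qquad E=(\mathsf H+I)j,\qquad E'=(\mathsf F+I)j'.$$
Then $\Pi_yj=\Pi_yE=0$ and $\Pi_xj'=\Pi_xE'=0$. Direct substitution gives
$$\langle g_0+g_1,j\rangle=2\langle\rho,j\rangle+\theta\langle g_0,j'\rangle+(1-\theta)\langle g_0,E'\rangle,$$
$$\langle g_1+g_2,j\rangle=\theta\langle g_1,j\rangle+(1-\theta)\langle g_1,E\rangle.$$
Subtracting and using (3.1), we obtain
$$2|\langle\rho,j\rangle|\le n\big(3\theta\|j\|+\|E\|+\|E'\|\big). \tag{3.2}$$

*Step 2: passage to the Langevin generator.* Define
$$e(y)=\mathbb E_{\nu_y}\nabla u,\qquad\Sigma(y)=\operatorname{Cov}_{\nu_y}(\nabla U),\qquad \mathcal N(u)^2=\|\nabla^2u\|^2+\mathbb E\langle\Sigma(Y)e(Y),e(Y)\rangle.$$
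The Poincaré inequality for $\nu_y$ gives $\Sigma\preceq I$ and $\|j\|\le\sqrt{2\eta}\,\|\nabla u\|$. Put $\hat u(x,y)=u(x)-\langle e(y),x\rangle$. Two further applications give
$$\|\nabla_x\hat u\|\le\sqrt{2\eta}\,\|\nabla^2u\|,\qquad\|(I-\Pi_y)\hat u\|\le2\eta\|\nabla^2u\|. \tag{3.3}$$
Together with Lemma 2.4, this yields $\|E\|\le C\eta\,\mathcal N(u)$.

Let $\bar u=\Pi_yu$. Integration by parts under $\nu_y$ gives
$$\nabla\bar u(y)=\eta^{-1}\operatorname{Cov}_{\nu_y}(u,x)=e(y)-\operatorname{Cov}_{\nu_y}(\langle e(y),\nabla U\rangle,x)+\eta^{-1}\operatorname{Cov}_{\nu_y}(\hat u,x).$$
Since $\operatorname{Cov}_{\nu_y}(x)\preceq2\eta I$, (3.3) implies $\|\nabla\bar u(Y)-\nabla u(X)\|\le C\sqrt\eta\,\mathcal N(u)$. Now $j'=-(I-\Pi_x)\bar u$, and $\mathsf F+I$ annihilates $\langle\nabla u(x),y-x\rangle$. By the Gaussian Poincaré inequality,
$$\|E'\|\le2\sqrt\eta\,\|\nabla\bar u(Y)-\nabla u(X)\|\le C\eta\,\mathcal N(u).$$

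Let $\mathcal L=L-\eta^{-1}\langle x-y,\nabla_x\rangle$ be the generator associated with $\nu_y$. Then $\Pi_x\mathcal Lu=Lu$ and $\Pi_y\mathcal Lu=0$. Moreover,
$$\mathcal Lu+j/\eta=(I-\Pi_y)\big(\mathcal L\hat u+\hat u/\eta-\langle e(y),\nabla U\rangle\big).$$
By (2.2) and (3.3), $\|\mathcal L\hat u\|\le2\|\nabla^2u\|$. So the right side has norm at most $C\mathcal N(u)$, and (3.1) gives
$$|\langle\rho,Lu\rangle+\langle\rho,j\rangle/\eta|\le Cn\,\mathcal N(u).$$
Combining this with (3.2), we arrive at
$$|\langle\rho_i,Lu\rangle|\le Cn_i\Big(\frac{\theta_i}{\sqrt\eta}\|\nabla u\|+\mathcal N(u)\Big). \tag{3.4}$$

*Step 3: the large friction removes small scales.* Let $Z=Y+\sqrt{\tau-\eta}\,\xi'$, where $\xi'$ is a new standard Gaussian vector. Define
$$S(\rho)^2=\mathbb E\operatorname{Var}(\rho(X)\mid Z).$$
This is a seminorm, and $S(\rho)\le\|\rho\|$.

By (2.2) and $\Sigma\preceq I$, we have $\mathcal N(u)\le\|Lu\|+2\|\nabla u\|$. Thus (3.4) gives
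$$|\langle\rho_1,Lu\rangle|\le Cn_1(\|Lu\|+\|\nabla u\|),$$
and this extends to the domain of $L$. Take $u=(I-L)^{-1}\rho_1$. The left side is then $\|Lu\|^2+\|\nabla u\|^2$, so $\|Lu\|+\|\nabla u\|\le Cn_1$. Since $\rho_1=u-Lu$, property (S1) yields
$$S(\rho_1)\le S(u)+\|Lu\|\le C\sqrt{\tau e^\beta}\;n_1. \tag{3.5}$$

*Step 4: the small friction removes large scales.* Let $L_\tau=L_{U_\tau}$. Take $\varphi\in C_c^\infty$ with $\|L_\tau\varphi\|=1$ in $L^2(e^{-U_\tau})$. By (2.2), (S2) and (S3),
$$\|\nabla^2\varphi\|\le1,\qquad\|\nabla\varphi\|^2\le\frac{5\tau}m,\qquad \mathbb E\big\langle\operatorname{Cov}(\nabla U(X)\mid Z)\nabla\varphi(Z),\nabla\varphi(Z)\big\rangle\le C\tau^4. \tag{3.6}$$

Put $u(x)=\mathbb E[\varphi(Z)\mid X=x]$, a Gaussian convolution of $\varphi$. Then $\|\nabla^2u\|\le1$ and $\|\nabla u\|^2\le5\tau/m$. By (3.3) and the Gaussian Poincaré inequality,
$$\|e(Y)-\nabla\varphi(Z)\|\le\|e(Y)-\nabla u(X)\|+\|\nabla u(X)-\nabla\varphi(Z)\|\le1+\sqrt\tau.$$
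Since $X,Y,Z$ form a Markov chain, $\mathbb E[\Sigma(Y)\mid Z]\preceq\operatorname{Cov}(\nabla U(X)\mid Z)$. With $\Sigma\preceq I$ and (3.6), this gives $\mathcal N(u)\le C\tau^2$. Hence (3.4) yields
$$|\langle\rho_0,Lu\rangle|\le C\tau^2n_0.$$

Let $\bar\rho(Z)=\mathbb E[\rho_0(X)\mid Z]$. By (2.1),
$$\langle\rho_0,Lu\rangle=\mathbb E\big[\bar\rho(Z)L_\tau\varphi(Z)\big]-\mathbb E\operatorname{Cov}\big(\rho_0(X),\langle\nabla U(X),\nabla\varphi(Z)\rangle\,\big|\,Z\big).$$
By (3.6), the last term is at most $C\tau^2S(\rho_0)$ in absolute value. The space $L_\tau C_c^\infty$ is dense among the mean-zero functions in $L^2(e^{-U_\tau})$. Therefore $\|\bar\rho\|\le C\tau^2(n_0+S(\rho_0))$, and
$$\|K_0f\|\le n_0+S(\rho_0)+\|\bar\rho\|\le C\tau^2\big(n_0+S(\rho_0)\big). \tag{3.7}$$

*Step 5: conclusion.* Let $a=\|K_0f-K_1f\|$. Then $S(\rho_0)\le S(\rho_1)+a$. By (3.5), (3.7) and the choice of $N_0$ and $N_1$, for large $C_2$ we have
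$$\|Kf\|\le\|K_0f\|+a/2\le\tfrac12+C\tau^2a.$$
The parallelogram identity gives $\|Kf\|^2\le1-a^2/4$. Use the first bound if $C\tau^2a\le1/4$, and the second otherwise. ∎

Next we control the error made in implementing a step. The rejection scheme below is that of Fan, Yuan and Chen [8], with a simpler center.

**Proposition 3.2** Let $\ell\ge1$ and $\eta=1/(10\ell\sqrt d)$. There is an approximate step that uses at most $C$ queries in expectation from every state. Its total variation distance $\operatorname{err}(x,y)$ from the exact step satisfies
$$\int\operatorname{err}\,d\mu\le Ce^{-\ell}.$$

**Proof of Proposition 3.2** Only the draw from $\nu_y$ and the reflection times need to be approximated.

*The draw from $\nu_y$.* Put $W=U-\langle\nabla U(y),\cdot\rangle$. Draw independent $x_1,x_2\sim N(y-\eta\nabla U(y),\eta I)$ and set $\zeta=W(x_2)-W(x_1)$. Accept $x_1$ with probability $\min(1,e^{\zeta-1})$, and repeat until acceptance. Since $\zeta$ is symmetric, each trial succeeds with probability at least $1/(2e)$.

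Weighting $x_1$ by $e^\zeta$ would give exactly $\nu_y$, and $\mathbb Ee^\zeta\ge1$. Thus the error is at most
$$\mathbb E(e^\zeta-e)_+\le e^{1-\ell}\,\mathbb Ee^{\ell\zeta}\le e^{1-\ell}\,\mathbb E\exp\Big(\frac{\pi^2}8\ell^2\eta\,|\nabla W(x_1)|^2\Big).$$
The last step is the Maurey–Pisier inequality [24]. At stationarity,
$$|\nabla W(x_1)|^2\le|x_1-Y|^2\le3\eta\big(|\xi_1|^2+|\xi|^2+|\nabla U(X)|^2\big),$$
where $\xi_1$ and $\xi$ are standard Gaussian vectors.

Integrating $U(x-a)\le U(x)-\langle a,\nabla U(x)\rangle+|a|^2/2$ in exponential form gives $\mathbb Ee^{\langle a,\nabla U(X)\rangle}\le e^{|a|^2/2}$. Averaging over Gaussian $a$ gives
$$\mathbb Ee^{s|\nabla U(X)|^2}\le(1-2s)^{-d/2},\qquad 0\le s<1/2.$$
Since $\ell^2\eta^2=1/(100d)$, Hölder's inequality bounds the averaged error by $Ce^{-\ell}$.

*The reflections.* Run a Poisson clock of rate one. At each ring, reflect with probability $\min(1,\langle D(x),v\rangle_+)$. This can be coupled with the exact half-turn until the first event of the excess rate $(\langle D,v\rangle-1)_+$. At stationarity, the probability of such an event is at most
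$$\pi\,\mathbb E(\langle D,v\rangle-1)_+\le\pi e^{-\ell}\,\mathbb Ee^{\ell^2\eta|D|^2/2}\le Ce^{-\ell}.$$
Here we used $|D|\le|x-y|+|\tilde x-y|$, where both differences have law $N(0,\eta I)$. ∎

The two propositions give our main result.

**Theorem 3.3** Assume (A1) and (A3), and let $\varepsilon\in(0,1/2]$. Recall that $\kappa=M/m$, $A=1+MR^2$ and $\beta\le MR^2/16$.

**(i)** Suppose we are given $B\ge1$ and one sample from a law $p^{(0)}$ with $\|dp^{(0)}/dp^*\|_{L^2(p^*)}\le B$. Then an algorithm returns a point whose law $\hat p$ satisfies $\mathrm{TV}(\hat p,p^*)\le\varepsilon$. Its expected number of queries is at most
$$CA^{10}\big(\sqrt\kappa+e^\beta\big)\,d^{1/4}\,\log^{3/2}(Bd\kappa/\varepsilon).$$

**(ii)** Suppose instead that (A2) holds. Then an algorithm that needs no initial sample achieves both $\mathrm{TV}(\hat p,p^*)\le\varepsilon$ and $\sqrt M\,W_2(\hat p,p^*)\le\varepsilon$. Its expected number of queries is at most
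$$CA^{11}\big(\sqrt\kappa+e^\beta\big)\,d^{3/4}\,\log^{5/2}(Ad\kappa/\varepsilon).$$

**Proof of Theorem 3.3** (i) Given $x\sim p^{(0)}$, draw $y\sim N(x,\eta I)$. The pair has a density of norm at most $B$ in $L^2(\mu)$. Run $\lceil C\tau^4\log(B/\varepsilon)\rceil$ rounds and return $x$. By Proposition 3.1, the exact chain has error at most $\varepsilon/2$. With $\eta$ as in Proposition 3.2, the number of steps is at most
$$T=CA^9\big(\sqrt\kappa+e^\beta\big)\,d^{1/4}\,\ell^{1/2}\log(B/\varepsilon).$$

The density of the exact chain always has norm at most $B$. By Proposition 3.2 and the Cauchy–Schwarz inequality, the exact and implemented chains can be coupled so that they differ with probability at most $CTBe^{-\ell/2}$. Since $\beta\le A$, this is at most $\varepsilon/2$ for $\ell=CA\log(Bd\kappa/\varepsilon)$. This proves (i). The bound on the cost holds for any input law.

(ii) We use Gaussian cooling, as in [25]. For $a\ge0$, let
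$$p_a=Z(a)^{-1}e^{-U(x)-a|x|^2/2}.$$
For $a\le2$, its potential satisfies (A1) and (A3) with parameters $(1+a,m+a,R)$. For $a>2$ we use the parameters $(a+1,a-1,0)$. In both cases the corresponding values of $\kappa$, $A$ and $\beta$ are at most $3\kappa$, $3A$ and $\beta$.

We claim that
$$\operatorname{Var}_{p_a}(|x|^2)\le CA^2d/(m+a)^2. \tag{3.8}$$
For $a>2$, this follows from the Poincaré inequality and $\mathbb E_{p_a}|x|^2\le d/(a-1)$.

Let $a\le2$ and $X\sim p_a$. By (A1)–(A3), $\langle x,\nabla U(x)\rangle\ge m|x|^2-2R^2$. Integration by parts then gives
$$\mathbb E|X|^2\le(d+2R^2)/(m+a).$$
By (S2) and rescaling, there is $s\le CA$ such that $X'=X+\sqrt s\,\xi$ has Poincaré constant at most $CA/(m+a)$. Since $\mathbb E[|X'|^2\mid X]=|X|^2+sd$,
$$\operatorname{Var}|X|^2\le\operatorname{Var}|X'|^2\le\frac{CA}{m+a}\,\mathbb E|X'|^2.$$
This proves (3.8).

Set $a_0=d+2$ and
$$m+a_{k+1}=\max\Big\{m,\ \frac{m+a_k}{1+1/(A\sqrt d)}\Big\}.$$
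The sequence reaches $0$ after $n\le CA\sqrt d\log(2d\kappa)$ stages. As $(\log Z)''(a)=\frac14\operatorname{Var}_{p_a}(|x|^2)$, (3.8) gives
$$\Big\|\frac{dp_{a_k}}{dp_{a_{k+1}}}\Big\|_{L^2(p_{a_{k+1}})}^2=\frac{Z(2a_k-a_{k+1})Z(a_{k+1})}{Z(a_k)^2}\le C.$$
Also $|U(x)-U(0)|\le|x|^2/2$. So the density of $N(0,I/(a_0+1))$ with respect to $p_{a_0}$ is at most $\big(\frac{a_0+1}{a_0-1}\big)^{d/2}\le e$.

Start from this Gaussian, and apply (i) successively to $p_{a_0},\dots,p_{a_n}=p^*$, each time with accuracy $\varepsilon'/(n+1)$. Markov kernels contract total variation, so the final error is at most $\varepsilon'$.

Finally, project the output onto the ball of radius $D$ about $0$. The moment bounds above give $\mathbb E_{p^*}|x|^4\le Q^2$ with $Q=CAd/m\ge1$. The law $\hat p$ of the projected point satisfies
$$W_2(\hat p,p^*)\le2D\sqrt{\varepsilon'}+Q/D,\qquad\mathrm{TV}(\hat p,p^*)\le\varepsilon'+Q^2/D^4.$$
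Take $D=2Q/\varepsilon$ and $\varepsilon'=\varepsilon^2/(16D^2)$. Summing the costs of the stages proves (ii). ∎

We close by showing that an exponential term cannot be avoided. The construction is a variant of the hidden cap of [11].

**Proposition 3.4** Let $M=1$, $m\le1/4$, $R=52s$ with $s\ge1$, and $d\ge144s^2$. Suppose that an algorithm with no initial sample makes at most $N$ queries and has total variation error at most $1/4$ for every $U$ satisfying (A1)–(A3). Then $N+1\ge\frac12e^{s^2/2}$.

**Proof of Proposition 3.4** For a unit vector $\sigma$, put
$$\chi(x)=\langle\sigma,x\rangle-s\sqrt{1+|x|^2/d},\qquad U(x)=|x|^2/4-\Psi(\chi(x)),$$
where $\Psi(0)=0$ and $\Psi'(t)=\min(t_+,6s)$. We have $\chi(0)<0$, $|\nabla\chi|\le13/12$ and $0\preceq-\nabla^2\chi\preceq(s/d)I$. These give (A1) and (A2). Since $|\nabla(\Psi\circ\chi)|\le13s/2$, (A3) holds too.

We have $\Psi(t)\ge6st-18s^2$. For $X\sim N(0,2I)$, a Gaussian shift by $12s\sigma$ and Jensen's inequality give
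$$\mathbb Ee^{\Psi(\chi(X))}\ge e^{-18s^2+36s^2-12s^2}=e^{6s^2}.$$
Hence $p^*(\chi>0)\ge1-e^{-6}$. The output must therefore lie in $\{\chi>0\}$ with probability at least $1/2$.

Choose $\sigma$ uniformly. For fixed $x$, the spherical cap bound gives $\mathbb P(\chi(x)>0)\le e^{-s^2/2}$. Until it queries a point of $\{\chi>0\}$, the algorithm behaves as it does on $|x|^2/4$, independently of $\sigma$. A union bound over the queries and the output gives $(N+1)e^{-s^2/2}\ge1/2$. ∎
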